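# Output-Value Depth Sets the Rate of Attention Sharpening in Self-Attention Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention models with the same training loss can have very different attention patterns. Recent experiments attribute this to the parameterization of the query-key and output-value circuits and to the ratio $r$ of their learning rates. We determine how these choices combine under gradient flow. Let the output-value circuit have $L$ factors and the query-key circuit $K\in\{1,2\}$ factors. For binary classification with generic, linearly independent tokens, the attention that the support sequences leave on discarded tokens at loss $\varepsilon$ is

$$\Theta\!\left(\frac{1}{r\,(\log 1/\varepsilon)^{2/L}\,(\log\log 1/\varepsilon)^{K-1}}\right),$$

with constants that depend on neither $r$ nor the initialization. This ranks the four standard parameterizations. We also treat multi-head next-token prediction on arbitrary data, with a homogeneous network after the attention layer. Once the data are fit, that network converges in direction, collapsed query-key weights are $O(\log\log 1/\varepsilon)$, and attention cannot become one-hot faster than the rate above.

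## 1 Introduction

A self-attention layer (Vaswani et al., 2017) can lower its loss through either of two circuits (Elhage et al., 2021):

- the **query-key circuit** can move attention to better tokens, and
- the **output-value circuit** can amplify the tokens that are already attended.

The loss does not record how the work is divided. Vashisht & Ramaswamy (2026) found experimentally that attention is sharper when the output-value circuit is a single matrix, and when the query-key circuit learns faster. They showed that factorization acts as a preconditioner, and they solved the fully collapsed model on symmetric orthogonal data, with growth rates that hold until attention saturates. This leaves open how sharp attention is at a given small loss, and whether factorization changes the rate or only a constant.

We show that it changes the rate. Theorem 2 gives matching upper and lower bounds, summarized below.

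| Model | Query-key | Output-value | Attention on discarded tokens |
|---|---|---|---|
| FACO | factorized | collapsed | $1/\big(r\log^2\frac1\varepsilon\,\log\log\frac1\varepsilon\big)$ |
| CACO | collapsed | collapsed | $1/\big(r\log^2\frac1\varepsilon\big)$ |
| FAFO | factorized | factorized | $1/\big(r\log\frac1\varepsilon\,\log\log\frac1\varepsilon\big)$ |
| CAFO | collapsed | factorized | $1/\big(r\log\frac1\varepsilon\big)$ |

The exponent has a simple origin. If $\theta$ denotes the parameters after the attention layer, the query-key circuit is trained for an effective time $\tau=r|\theta|^2$. A circuit of depth $L$ reaches loss $\varepsilon$ when $|\theta|^L$ has order $\log(1/\varepsilon)$. A deeper circuit therefore leaves attention less time to learn.

Theorem 1 establishes this clock for any number of heads and classes and for arbitrary data, including repeated tokens. It also proves that $\theta$ converges in direction, without assuming that the attention weights converge or that the query-key weights stay bounded.

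## 2 Related Works

With a fixed prediction head, gradient methods on attention are connected to max-margin token selection (Tarzanagh et al., 2023a,b), and factorizing the query-key matrix leads to a nuclear-norm bias (Tarzanagh et al., 2023b; Sheen et al., 2024). For joint training, Tarzanagh et al. (2023a) study the regularization path, and Vasudeva et al. (2024) analyze normalized gradient descent on a Gaussian data model. Tian et al. (2023) and Han & Ghoshdastidar (2026) separate the circuits by time scale or by training phase. Varre et al. (2026) prove an $O(1/\log t)$ bound on non-maximal attention in a model with free values, free scores and a single target. Our bounds are two-sided and resolve the dependence on both parameterizations and on the learning-rate ratio.

A second line of work studies the implicit bias of linear (Soudry et al., 2018), homogeneous (Lyu & Li, 2020; Ji & Telgarsky, 2020) and nearly homogeneous models (Cai et al., 2025). Softmax attention is not homogeneous in its query-key weights. We borrow the monotone margin of Lyu & Li, the use of o-minimality from Ji & Telgarsky, and the subtraction of the leading term from Soudry et al.

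Our treatment of factorized circuits uses conservation laws and layer alignment (Arora et al., 2018; Du et al., 2018; Ji & Telgarsky, 2019), imbalance bounds (Min et al., 2021), and a time change similar to that of Azulay et al. (2021). Lemma 1(ii) is a continuous relative of the perceptron cycling theorem (Block & Levin, 1970). The lower bound in Theorem 1(b) parallels the one for softmax policy gradient (Mei et al., 2020).

## 3 Problem Setting

The data are $n$ sequences $X_i=[x_{i1},\dots,x_{iT}]^\top\in\mathbb R^{T\times d}$ with $T\ge2$, queries $x_{iT}$ and labels $y_i\in[M]$. A head with query-key matrix $W_{QK}$ has attention weights

$$a_i=\mathbb S(X_iW_{QK}x_{iT}),$$

where $\mathbb S$ is the softmax. We collect the matrices of all heads in a vector $w$. The score of token $j$ is then $\langle k_{ij},w\rangle$, with key $k_{ij}=x_{ij}x_{iT}^\top$ placed in the block of its head. With several heads, the index $i$ in $a_{ij}$ and $k_{ij}$ also specifies the head. All norms are Euclidean or Frobenius.

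The trainable query-key parameters are denoted by $\psi$:

- **Collapsed attention** ($K=1$): $\psi=w$.
- **Factorized attention** ($K=2$): $W_{QK}=W_KW_Q^\top$ with $W_K,W_Q\in\mathbb R^{d\times d_h}$, and $\psi$ collects the factors.

The logits are $f_i(\theta,a)\in\mathbb R^M$. We assume that $f_i$ is semialgebraic, has a locally Lipschitz gradient, and satisfies $f_i(c\theta,a)=c^Lf_i(\theta,a)$ for $c>0$, where $L\ge1$ is an integer. The **collapsed output** $W_{OV}X_i^\top a_i$ has $L=1$, and the **factorized output** $W_OW_VX_i^\top a_i$ has $L=2$. One may also append a bias-free feedforward network with squared-ReLU or bilinear units.

The loss is $\mathcal L=\sum_i\mathcal L_i$ with $\mathcal L_i=-\log\mathbb S_{y_i}(f_i)$. Training follows

$$\frac{d\theta}{dt}=-\eta_{OV}\nabla_\theta\mathcal L,\qquad \frac{d\psi}{dt}=-\eta_{QK}\nabla_\psi\mathcal L,\qquad r=\frac{\eta_{QK}}{\eta_{OV}}.$$

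A run **fits** the data if $\mathcal L(t_0)<\log2$ at some time $t_0$. This is the usual hypothesis for homogeneous networks.

Factorized attention does not move if $W_K=W_Q=0$, so it needs a condition at initialization. Let $\mathcal X$ be the span of the differences $x_{ij}-x_{i1}$, and $\mathcal Z$ the span of the queries.

**Assumption 1.** If $K=2$, then at initialization the map $(\xi,\zeta)\mapsto W_K^\top\xi+W_Q^\top\zeta$ is injective on $\mathcal X\times\mathcal Z$ for every head.

This holds for almost every initialization when $d_h\ge\min(2d,nT)$.

## 4 Self-Attention Analysis on Arbitrary Data

The softmax gradient can push along a difference of two keys only while their scores are close. This limits the query-key circuit whatever the rest of the network does.

Fix a finite set $\mathcal K$ of vectors. Call $\xi$ a **$B$-force at $w$** if

$$\xi=\sum_{\kappa\in\mathcal K}c_\kappa\kappa\qquad\text{with}\qquad |c_\kappa|\le Be^{-|\langle\kappa,w\rangle|}.$$

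**Lemma 1.** *There is a constant $C$, depending only on $\mathcal K$, with the following properties.*

*(i) If $\xi$ is a $B$-force at $w$, then $|\langle w,\xi\rangle|\le CR(|\xi|+Be^{-R})$ for every $R\ge1$.*

*(ii) If $dw/d\tau$ is a $B$-force at $w(\tau)$, with continuous coefficients, on an interval of length $\ell$, then the path has diameter at most $C\log(2+B\ell)$.*

We measure the distance from one-hot attention by $\mathcal G=\sum_i\sum_{j\ne l}a_{ij}a_{il}$. We write $q_{ic}=f_{i,y_i}-f_{i,c}$ for the margins, where $c\neq y_i$, and define

$$Q=-\log(e^{\mathcal L}-1),\qquad \Gamma=Q/|\theta|^L,\qquad \tau=r|\theta|^2 .$$

**Theorem 1.** *Consider any data and any run that satisfies Assumption 1 and fits at time $t_0$.*

*(a) The loss tends to zero, $\Gamma$ increases to a limit $\Gamma_\infty>0$, and*

$$\tau\sim r\big(\Gamma_\infty^{-1}\log(1/\mathcal L)\big)^{2/L}.$$

*The direction $\theta/|\theta|$ converges. For some limit point $a^*$ of the attention weights, a multiple of the limit is a KKT point of $\min|\theta|^2$ subject to $q_{ic}(\theta,a^*)\ge1$ for all $i,c$.*

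*(b) If $K=1$, then for all $t\ge t_0$,*

$$|w(t)-w(t_0)|\le C\log(2+\tau),\qquad \mathcal G(t)\ge\frac1{\mathcal G(t_0)^{-1}+C\tau},$$

*where $C$ depends only on the data, the architecture and $\Gamma(t_0)$. If $K=2$, then $\limsup_{t\to\infty}\mathcal G\,\tau\log\tau>0$.*

*(c) Let $K=1$ and $f_i=V(\theta)X_i^\top a_i$ with one head, and put $\widehat V=\lim V/Q$. Let $\mathcal W$ be a set of pairs $(i,j)$ with*

$$(\widehat Vx_{ij})_{y_i}-(\widehat Vx_{ij})_c<1\quad\text{for all }c\ne y_i.$$

*Suppose that some $w^\dagger$ and some numbers $c_i$ satisfy $\langle k_{ij},w^\dagger\rangle=c_i$ outside $\mathcal W$ and $\langle k_{ij},w^\dagger\rangle\le c_i-1$ on $\mathcal W$. Then $A=\sum_{\mathcal W}(\mathcal L_i/\mathcal L)\,a_{ij}$ satisfies*

$$\int_{\tau(t_0)}^{\tau}A\,d\tau=O(\log\tau).$$

Part (b) is a speed limit on sharpening. Part (c) goes in the other direction: the loss-weighted attention on tokens too weak to support the prediction is $O(1/\tau)$ on average over $\log\tau$. Tokens that $\widehat V$ annihilates are of this kind.

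## 5 Attention Sharpening under Different Parameterizations

For matching bounds at every late time, we specialize to one head and two classes. The output-value circuit is $v^\top=U_L\cdots U_1$, where $U_L$ is a row vector. With labels $y_i=\pm1$, put

$$\bar x_{ij}=y_ix_{ij},\qquad \phi_i=\sum_ja_{ij}\bar x_{ij},\qquad \mathcal L=\sum_i\log\big(1+e^{-\langle v,\phi_i\rangle}\big).$$

The next lemma reduces a chain of any depth to a collapsed circuit $u$ whose logits are multiplied by a slowly varying number $m$. It needs no balancedness.

**Lemma 2.** *Normalize time so that $\eta_{QK}=1$. On a run as in Theorem 1, we can write $v=mu$ with $m>0$ so that, as $t\to\infty$,*

$$|u|^2\sim r|v|^{2/L},\qquad m\asymp|u|^{L-1},$$

$$\frac{du}{dt}=-m\nabla_v\mathcal L+O\!\left(\frac{m|\nabla_v\mathcal L|}{|u|^2}\right),\qquad \frac{d}{dt}\frac1m=O\!\left(\frac{m|\nabla_v\mathcal L|}{|u|^2}\right).$$

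### 5.1 Independent Token Setting

**Assumption 2.** The queries are nonzero, and the $n(T-1)$ differences $x_{ij}-x_{i1}$ with $j\ge2$ are linearly independent. If $K=1$, independence of the key differences $k_{ij}-k_{i1}$ is enough.

**Assumption 3.** Let $S$ be any nonempty set of pairs $(i,j)$ whose vectors $\bar x_{ij}$ are linearly independent. Let $v_S$ be the minimum-norm vector with $\langle v_S,\bar x_{ij}\rangle=1$ on $S$. Then $\langle v_S,\bar x_{ij}\rangle\ne1$ outside $S$.

Both assumptions hold for almost every data set when $d\ge nT$. They place no bound on the correlations between tokens.

**Theorem 2.** *Under Assumptions 1–3, consider any run that fits. Then $v/\log(1/\mathcal L)$ converges to a vector $\hat v$. The set $S=\{(i,j):\langle\hat v,\bar x_{ij}\rangle=1\}$ is nonempty, and the attention on each token of $S$ has a positive limit.*

*Call a sequence a **support sequence** if it has a token in $S$, and call its other tokens **discarded**. Let $\Lambda$ be the total attention on discarded tokens. If at least one token is discarded, then for all large $t$, with $\varepsilon=\mathcal L(t)$,*

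$$c\;\le\; r\,(\log1/\varepsilon)^{2/L}\,(\log\log1/\varepsilon)^{K-1}\,\Lambda(t)\;\le\; C,$$

*and $\|W_{QK}\|=\Theta(\log\log1/\varepsilon)$. The constants $c,C>0$ depend only on the data and the architecture.*

The remaining case is that $\hat v$ gives exactly the same score to every token of every support sequence. The next proposition gives conditions under which runs fit and tokens are discarded.

**Proposition 1.** *Suppose Assumptions 2 and 3 hold.*

*(i) If all $nT$ tokens are linearly independent, then for each of CACO, CAFO, FACO and FAFO with square $W_K,W_Q,W_V$, almost every initialization satisfies Assumption 1 and fits.*

*(ii) If a support sequence has two tokens in $S$, then some choice of one token per sequence can be separated with a margin strictly larger than $1/|\hat v|$.*

*(iii) If some run satisfies Assumption 1 and fits, then for every $r$ a nonempty open set of initializations gives one-hot attention on all support sequences in the limit.*

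Theorem 2 gives the table in Section 1. At small matched loss, FACO is sharpest, followed by CACO, FAFO and CAFO. This agrees with the observations of Vashisht & Ramaswamy (2026) that collapsed outputs give more concentrated attention, and that faster query-key learning moves FAFO and CACO toward FACO. However, no fixed learning-rate multiplier changes the order as $\varepsilon\to0$. The $\log^2t$ growth of the query-key scale that they prove before saturation gives way to doubly logarithmic growth.

## 6 Conclusion

Attention is trained for an effective time of order $r(\log1/\varepsilon)^{2/L}$. For binary classification with independent tokens, this determines the attention on discarded tokens up to constants. Output-value depth sets the exponent, factorizing the query-key circuit contributes a doubly logarithmic factor, and the learning-rate ratio contributes a prefactor. On arbitrary data, the same effective time limits sharpening, and the network after the attention layer converges in direction.

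## 7 Limitations

The results concern gradient flow with one attention layer and fixed embeddings. The two-sided law is proved only for one head and two classes under Assumptions 2 and 3, which exclude repeated tokens. For general data we have only the bounds of Theorem 1. The time from which Theorem 2 applies may depend on $r$ and on the initialization, and so may the set $S$. We do not prove that runs with no discarded token form a null set. We make no claim about attention outside the support sequences, or about whether the retained tokens are the ones a person would call relevant.

## Impact Statement

This work is theoretical. It shows that the sharpness of attention depends on implementation choices that leave the model class unchanged. This is a reason for caution when attention weights are offered as explanations.

## A Lemma 1 Proof

**(i)** Let $w_0$ be the projection of $w$ onto the span of those $\kappa$ with $|\langle\kappa,w\rangle|\le R$. Since $\mathcal K$ has finitely many subsets, $|w_0|\le CR$. These $\kappa$ are orthogonal to $w-w_0$. Every other $\kappa$ contributes at most

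$$Be^{-|\langle\kappa,w\rangle|}\big(|\langle\kappa,w\rangle|+CR\big)\le CBRe^{-R}$$

to $|\langle w-w_0,\xi\rangle|$. Adding $|\langle w_0,\xi\rangle|\le CR|\xi|$ proves (i).

**(ii)** We first prove the following claim: an absolutely continuous path whose velocity lies almost everywhere in $\operatorname{span}\{\kappa\in\mathcal K:|\langle\kappa,w\rangle|\le R\}$ has diameter at most $C(\mathcal K)R$.

Use induction on the size of $\mathcal K$. The empty set is trivial. Let $C'$ be the largest constant among the proper subsets of $\mathcal K$.

Suppose that at some point $w_1$ of the path, some $\kappa$ has $|\langle\kappa,w_1\rangle|>R+(C'+1)R|\kappa|$. Then $\kappa$ is unavailable while the path is within $(C'+1)R$ of $w_1$. By induction and continuity, the path never gets farther than $C'R$ from $w_1$, in either direction of time.

Otherwise $|\langle\kappa,w\rangle|\le CR$ for all $\kappa$ at all times. The increments of the path lie in the span of $\mathcal K$, so they are $O(R)$. This proves the claim.

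Now take $R=\log(2+B\ell)$. The terms with $|\langle\kappa,w\rangle|>R$ move $w$ by at most $CB\ell e^{-R}\le C$ in total. Subtracting their integral gives a path within distance $C$ of $w$, to which the claim applies with $R+O(1)$ in place of $R$. ∎

## B Theorem 1 Proof

We use the following result of Kurdyka (1998, Theorem 1). It applies to the real field with exponentiation, which is o-minimal (Wilkie, 1996).

> Let $h>0$ be a differentiable definable function on a bounded open set. There are $h_0>0$ and a positive, increasing $C^1$ function $\Psi$ on $(0,h_0)$ such that $\Psi'(h)|\nabla h|\ge1$ wherever $h<h_0$.

**Factorization does not suppress the gradient.** Under Assumption 1, there is $c>0$ such that along the run

$$|\nabla_\psi\Xi|\ge c\,|\nabla_w\Xi| \tag{1}$$

for every differentiable function $\Xi$ that depends on $w$ only through the attention weights. This is trivial for $K=1$.

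For $K=2$, fix a head and let $G=\nabla_{W_{QK}}\Xi$. With $\Pi$ denoting orthogonal projection, $G=\Pi_{\mathcal X}G\,\Pi_{\mathcal Z}$. The gradients in $W_K$ and $W_Q$ are $GW_Q$ and $G^\top W_K$. Taking $\Xi=\mathcal L$ shows that

$$W_K^\top\Pi_{\mathcal X}W_K-W_Q^\top\Pi_{\mathcal Z}W_Q$$

is conserved. By Assumption 1 and Sylvester's law of inertia, this matrix has $\dim\mathcal X$ positive eigenvalues. Hence $\Pi_{\mathcal X}W_K$ has $\dim\mathcal X$ singular values that are bounded below for all time. So $\|G^\top W_K\|\ge c\|G\|$, which gives (1).

**The margin and the clock.** Let $t\ge t_0$, so that $Q>0$. Since $\sum_{i,c}e^{-q_{ic}}=\sum_i(e^{\mathcal L_i}-1)\le e^{\mathcal L}-1$, we have $q_{ic}\ge Q$. Moreover,

$$\nabla Q=\sum_{i,c}\pi_{ic}\nabla q_{ic},\qquad \pi_{ic}=\frac{\mathbb S_c(f_i)}{1-e^{-\mathcal L}}\le2e^{Q-q_{ic}},\qquad 1\le\sum_{i,c}\pi_{ic}\le1+O(e^{-Q}).$$

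Euler's identity then gives $LQ\le\langle\theta,\nabla_\theta Q\rangle\le LQ+C$.

Put $\rho=|\theta|$, $\vartheta=\theta/\rho$ and $\chi=\rho^{-L}\langle\theta,\nabla_\theta Q\rangle$, so that $L\Gamma\le\chi\le C$. The flow is a time change of gradient ascent on $Q$, and $\rho$ is strictly increasing. Regard $\Gamma$ as a function of $(\vartheta,\rho,\psi)$, with $\vartheta$ on the sphere. In this appendix a prime on a trajectory quantity denotes $d/d\log\rho$. The flow becomes

$$\vartheta'=\frac{\nabla_\vartheta\Gamma}{\chi},\qquad \psi'=\frac{r\rho^2\nabla_\psi\Gamma}{\chi},\qquad \Gamma'=\rho\,\partial_\rho\Gamma+\frac{|\nabla_\vartheta\Gamma|^2+r\rho^2|\nabla_\psi\Gamma|^2}{\chi}, \tag{2}$$

where $0\le\rho\,\partial_\rho\Gamma=\chi-L\Gamma\le C\rho^{-L}$. Thus $\Gamma$ is nondecreasing and bounded, and $\chi\asymp1$.

Since $|\nabla_\theta Q|\ge\chi\rho^{L-1}\ge c$, we get $d\mathcal L/dt\le-c(1-e^{-\mathcal L})^2$. So $\mathcal L\to0$, $\rho\to\infty$ and $\log(1/\mathcal L)\sim\Gamma_\infty\rho^L$. This gives the formula for $\tau$.

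By (2), $\rho|\nabla_\psi\Gamma|$ is square integrable in $\log\rho$, and hence $\psi=o(\rho)$. Equation (2) and the softmax Jacobian also give

$$\frac{d\psi}{d\tau}=\frac{\nabla_\psi\Gamma}{2\chi},\qquad \nabla_w\Gamma=\sum_i\sum_{j<l}a_{ij}a_{il}\Big(\frac{\partial\Gamma}{\partial a_{ij}}-\frac{\partial\Gamma}{\partial a_{il}}\Big)(k_{ij}-k_{il}). \tag{3}$$

The derivatives $\partial\Gamma/\partial a_{ij}$ are bounded by homogeneity, and $a_{ij}a_{il}\le e^{-|\langle k_{ij}-k_{il},w\rangle|}$. So $\nabla_w\Gamma$ is a $C$-force at $w$ for the set of key differences, and $|\nabla_w\Gamma|\le C\mathcal G$.

**Convergence in direction.** Use the coordinates $\vartheta$, $\omega=\psi/\rho$ and $\nu=\rho^{-1/4}$, which are bounded along the run. Define

$$h=\Gamma_\infty-\Gamma+\nu^2,\qquad \mu=|\nabla_\vartheta\Gamma|+\rho|\nabla_\psi\Gamma|+\nu .$$

Extend $h$ off the sphere to be constant along rays in $\vartheta$. Along the run, $h>0$ and $h\to0$. By (2), $-h'\ge c\mu^2$ and $|\vartheta'|\le C\mu$.

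The gradients of $h$ in $\vartheta$ and $\omega$ have norm at most $\mu$. The remaining derivative is

$$\partial_\nu h=2\nu+\frac4\nu\big(\rho\,\partial_\rho\Gamma+\langle\psi,\nabla_\psi\Gamma\rangle\big).$$

Lemma 1(i) with $R=\log\rho$, together with (1), gives

$$|\langle\psi,\nabla_\psi\Gamma\rangle|=K|\langle w,\nabla_w\Gamma\rangle|\le C(\mu+1)\frac{\log\rho}{\rho}.$$

Hence $|\nabla h|\le C\mu$ along the run. Apply Kurdyka's theorem on the part of a bounded definable open set containing the run where $h>0$. For large $\rho$,

$$-(\Psi\circ h)'\ge c\,\Psi'(h)\mu^2\ge c\mu\ge c|\vartheta'|.$$

So $\vartheta$ has finite length and converges to some $\vartheta^*$.

By (2), there is a sequence of times along which $\nabla_\vartheta\Gamma\to0$, $a\to a^*$ and $\pi\to\pi^*$. In the limit, $\vartheta^*$ is a positive multiple of $\sum\pi^*_{ic}\nabla_\theta q_{ic}(\vartheta^*,a^*)$. Also $q_{ic}(\vartheta^*,a^*)\ge\Gamma_\infty$, with equality if $\pi^*_{ic}>0$, because $\pi_{ic}\le2e^{Q-q_{ic}}$. After scaling, these are the KKT conditions. This proves (a).

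**Part (b).** For $K=1$, the bound on $w$ follows from (3) and Lemma 1(ii). Since $|\nabla_w\log\mathcal G|\le C$ and $|dw/d\tau|\le C\mathcal G$, we also have $d\mathcal G^{-1}/d\tau\le C$.

For $K=2$, suppose that $\mathcal G=o(1/(\tau\log\tau))$. Lemma 1(i) with $R=2\log\tau$ gives $d|\psi|^2/d\tau=o(1/\tau)$, so $|\psi|^2=o(\log\tau)$. Then $|w|=o(\log\tau)$, and hence $\mathcal G\ge\tau^{-o(1)}$. This is a contradiction.

**Part (c).** The limit $\widehat V$ exists by (a). Put $q_{icj}=(Vx_{ij})_{y_i}-(Vx_{ij})_c$. Since $q_{ic}\ge Q$, there is $\delta>0$ such that eventually $q_{ic}-q_{icj}\ge\delta Q$ for all $(i,j)\in\mathcal W$ and all $c\ne y_i$. By concavity,

$$\sum_c\pi_{ic}=\frac{1-e^{-\mathcal L_i}}{1-e^{-\mathcal L}}\ge\frac{\mathcal L_i}{\mathcal L}.$$

Therefore

$$\langle w^\dagger,\nabla_wQ\rangle=\sum_{i,c,j}\pi_{ic}a_{ij}(q_{icj}-q_{ic})\big(\langle k_{ij},w^\dagger\rangle-c_i\big)\ge\delta QA .$$

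By (3), $A$ is eventually at most a constant times $d\langle w^\dagger,w\rangle/d\tau$. Integrate and apply (b). ∎

## C Lemma 2 Proof

Multiply every $U_l$ by $\sqrt r$ and keep the same names. The new matrices follow gradient flow with unit rate, and $v=r^{-L/2}(U_L\cdots U_1)^\top$. Put $\xi=-r^{-L/2}\nabla_v\mathcal L$ and $c_l=(U_L\cdots U_{l+1})^\top$, with $c_L=1$. Then

$$\frac{dU_l}{dt}=c_l\,(U_{l-1}\cdots U_1\xi)^\top,$$

and the matrices $C_l=U_l^\top U_l-U_{l-1}U_{l-1}^\top$ are conserved.

After fitting, $v\ne0$, so we may define

$$e_l=c_l/|c_l|,\qquad u_l=U_l^\top e_l=|u_l|e_{l-1},\qquad Z_l=U_l-e_lu_l^\top=(I-e_le_l^\top)U_l .$$

We have $Z_L=0$ and $U_{l-1}U_{l-1}^\top=u_lu_l^\top+Z_l^\top Z_l-C_l$. Compress this identity to $e_{l-1}^\perp$ and to $e_{l-1}$. Downward induction gives

$$Z_{l-1}=O(1),\qquad |u_{l-1}|^2=|u_l|^2+O(1).$$

Take $u=u_1$ and $m=r^{-L/2}|c_1|=r^{-L/2}|u_2|\cdots|u_L|$. Then $v=mu$. Since $|v|\to\infty$, the claims on the sizes of $u$ and $m$ follow.

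Next,

$$\frac{du_l}{dt}=|c_l|\,U_{l-1}\cdots U_1\xi+Z_l^\top\frac{de_l}{dt}.$$

For $l\ge2$, the component of the first term orthogonal to $e_{l-1}$ is $|c_l|Z_{l-1}U_{l-2}\cdots U_1\xi=O(|u|^{L-2}|\xi|)$. Starting from $de_L/dt=0$, induction gives $de_l/dt=O(|u|^{L-3}|\xi|)$ for all $l\ge1$. The case $l=1$ of the display is then the equation for $u$.

Finally, $d|u_l|/dt=O(m|\nabla_v\mathcal L|)$, so $d(1/m)/dt=O(|u|^{-L}m|\nabla_v\mathcal L|)$. This suffices for $L\ge2$, and $m$ is constant for $L=1$. ∎

## D Theorem 2 Proof

All estimates are for large times. Constants in $O(\cdot)$ and $\lesssim$ may depend on the run.

### D.1 A change of clock

With $v=mu$ as in Lemma 2, define

$$q_i=\langle u,\phi_i\rangle,\qquad Z=\sum_ie^{-mq_i},\qquad \lambda_i=\frac{e^{-mq_i}}Z,\qquad \Phi=-\frac{\log Z}m,$$

$$p_{ij}=\lambda_ia_{ij},\qquad b_{ij}=p_{ij}\big(\langle u,\bar x_{ij}\rangle-q_i\big).$$

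Then $q_i=\Phi-m^{-1}\log\lambda_i$ and $\sum_jb_{ij}=0$. With $H$ the Shannon entropy,

$$\nabla_u\Phi=\sum p_{ij}\bar x_{ij},\qquad \nabla_w\Phi=\sum b_{ij}k_{ij},\qquad \frac{\partial\Phi}{\partial(1/m)}=-H(\lambda).$$

Introduce the clock $d\sigma=mZ\,dt$ and put $s=\log\sigma$. From now on a dot denotes $d/d\sigma$ and a prime denotes $d/ds$.

We have $Z\sim\mathcal L$. By Theorem 1(a), $u/|u|$ converges, and $\Phi/|u|=\log(1/Z)/|v|$ tends to some $\gamma>0$. The derivative of the $i$-th logistic loss is $-Z\lambda_i(1+O(Z))$, and $Z\le e^{-c|u|}$. Lemma 2 therefore gives $\dot u=\nabla_u\Phi+O(|u|^{-2})$. In particular, $d|u|/d\sigma=(\Phi+H(\lambda)/m)/|u|+o(1)\to\gamma$. Hence

$$u/\sigma\to u_*,\qquad |u_*|=\gamma,\qquad \Phi/\sigma\to\gamma^2 .$$

Since $\psi=o(|\theta|)=o(\sigma)$, the flow is

$$\dot u=\nabla_u\Phi+O(\sigma^{-2}),\qquad \dot\psi=\nabla_\psi\Phi+O(e^{-c\sigma}),\qquad \frac{d}{d\sigma}\frac1m=O(\sigma^{-2}). \tag{4}$$

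Put

$$\tilde u=u-\sigma u_*,\qquad g=\sigma^{-1}+\big(|\dot u-u_*|^2+|\dot\psi|^2\big)^{1/2}.$$

Assumption 2 makes the key differences independent. Together with (1) and (4), this gives

$$|b|\lesssim|\dot\psi|+e^{-c\sigma}\lesssim g. \tag{5}$$

### D.2 The limiting classifier

By (4), $\dot\Phi=|\dot u|^2+|\dot\psi|^2+o(1)$. So the running average of $|\dot u-u_*|^2+|\dot\psi|^2$ tends to $\gamma^2-2\gamma^2+\gamma^2=0$. Choose a sequence of times along which $g\to0$ and $p\to p^*$. Then $u_*=\sum p^*_{ij}\bar x_{ij}$.

If $p^*_{ij}>0$, then along this sequence $q_i=\Phi+O(1)$ and $b_{ij}\to0$. This forces $\langle u_*,\bar x_{ij}\rangle=\gamma^2$.

The vector $\hat v=u_*/\gamma^2$ is the limit of $v/\log(1/\mathcal L)$. It equals $v_{S'}$, where $S'$ is a maximal independent subset of the support of $p^*$. By Assumption 3, $S=S'$. Thus the tokens of $S$ are independent, $p^*$ is positive exactly on $S$, and **$S$ determines $u_*$, $\gamma$ and $p^*$**.

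Let $I$ be the set of support sequences and $\lambda_i^*=\sum_jp^*_{ij}$. Put $\delta_{ij}=\langle u_*,\bar x_{ij}\rangle-\gamma^2$, which vanishes exactly on $S$.

### D.3 An energy identity

Define

$$F=\langle u_*,u\rangle-\Phi-H(\lambda^*)/m .$$

Both $F$ and $\tilde u$ are $o(\sigma)$. Substitute $q_i=\Phi-m^{-1}\log\lambda_i$ into $b_{ij}$. Splitting at $\lambda_i=\sigma^{-6}$ shows that $p_{ij}|\log\lambda_i|\lesssim sp_{ij}+\sigma^{-5}$, so

$$b_{ij}=\sigma p_{ij}\delta_{ij}+O\big((|\tilde u|+|F|+s)p_{ij}+\sigma^{-5}\big). \tag{6}$$

By (5) and (6), $p_{ij}\lesssim g/\sigma$ outside $S$. The first equation in (4) and the independence of $S$ then give $|p-p^*|\lesssim g$. In particular, $|H(\lambda)-H(\lambda^*)|\lesssim gs$.

Differentiating $F$, and using $\langle u_*-\nabla_u\Phi,u_*\rangle=-\sum p_{ij}\delta_{ij}$, we obtain

$$\dot F=-|\dot u-u_*|^2-|\dot\psi|^2-\sum p_{ij}\delta_{ij}+O(gs/\sigma^2). \tag{7}$$

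Expanding $u_*=\sum_Sp^*_{ij}\bar x_{ij}$ gives the exact formula

$$F=\sum_S\frac{p^*_{ij}}{p_{ij}}\,b_{ij}+\frac1m\sum_{i\in I}\lambda_i^*\log\frac{\lambda_i^*}{\lambda_i}.$$

Fix a small $g_0>0$. When $g\le g_0$, we have $p^*_{ij}/p_{ij}=1+O(g)$ on $S$, and the last sum is $\sum_{i\notin I}\lambda_i+O(g^2)=O(g^2)$. Therefore

$$F=\sum_Sb_{ij}+O(g^2)\qquad\text{when }g\le g_0. \tag{8}$$

By (7), $\tilde F=F+C_1/\sigma$ satisfies $d\tilde F/d\sigma\le-g^2/4$ for a large constant $C_1$. By (5) and (8), $g\gtrsim\min(1,|\tilde F|)$. If $\tilde F$ had a nonzero limit, finite or not, it would decrease linearly, contradicting $F=o(\sigma)$. So $\tilde F$ decreases to zero and $-d\tilde F/d\sigma\gtrsim\tilde F^2$. It follows that

$$F=O(1/\sigma),\qquad \int_\sigma^\infty g^2=O(1/\sigma).$$

Now rescale by putting

$$E=\sigma F,\qquad \beta=\sigma b,\qquad D=|\tilde u'|^2+|\psi'|^2,$$

so that $\sigma g=1+\sqrt D$. Then $E=O(1)$ and $\int_s^{s+1}D=O(1)$, and hence $|\tilde u|+|\psi|=O(s)$. Equation (6) gives

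$$\beta_{ij}=\sigma^2p_{ij}\big(\delta_{ij}+O(s/\sigma)\big)+O(\sigma^{-4})\qquad\text{outside }S. \tag{9}$$

We also have

$$E=\sum_S\beta_{ij}+O\big((1+D)/\sigma\big). \tag{10}$$

For $g\le g_0$ this is (8). For $g>g_0$ we have $D\gtrsim\sigma^2$, and both $E$ and the sum are $O(\sqrt D)=O(D/\sigma)$.

By (9), (10) and $\sum\beta_{ij}=0$, we get $\sigma^2\sum p_{ij}\delta_{ij}=-E+O(s(1+D)/\sigma)$. Since $E'=E+\sigma^2\dot F$, equation (7) becomes

$$E'=2E-D+O\big(s(1+D)/\sigma\big). \tag{11}$$

Because $E$ is bounded, integration gives

$$E(s)=(1+o(1))\int_0^\infty e^{-2\zeta}D(s+\zeta)\,d\zeta+O(s/\sigma). \tag{12}$$

Each interval $[s,s+1/\sigma]$ contains a time with $D=O(\sigma)$, and there $p=p^*+o(1)$. Across such an interval, $w$ moves by $O(s\sigma^{-1/2})$, by the Cauchy–Schwarz inequality. Hence $a_{ij}\to p^*_{ij}/\lambda^*_i>0$ on $S$.

### D.4 The norm of a factorized query-key circuit

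For $K=2$, we show that $|\psi|^2/s$ converges, and that its limit belongs to a finite set determined by the data and the architecture. Put $R=|\psi|^2$.

**Convergence.** Within a sequence, $\langle k_{ij},w\rangle$ and $\log p_{ij}$ differ by a constant. By homogeneity, up to an exponentially small error,

$$\frac{R'}4=\sum\beta_{ij}\log p_{ij}=2s\sum_S\beta_{ij}+\sum_S\beta_{ij}\log p_{ij}+\sum_{S^c}\beta_{ij}\log(\sigma^2p_{ij}).$$

Suppose $g\le g_0$. The middle sum on the right is $O(|\beta|)$. In the last sum, use (9) and split at $\sigma^2p_{ij}=s^{-2}$. This bounds it by $O(|\beta|\log s+|\beta|^2+1/s)$. With (5) and (10), we get

$$R'=8sE+O\big(\sqrt D\log s+D+1/s\big). \tag{13}$$

This also holds when $g>g_0$, because then $|R'|+s|E|\lesssim s\sqrt D\lesssim D$.

Let $J=|\psi'-\psi/(2s)|^2+|\tilde u'|^2$, so that $D\le2J+R/(2s^2)$. Expanding the square gives $(R/s)'=-4J+4D-R'/s$. By (11) and (13),

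$$\Big(\frac Rs+4E\Big)'=-4J+O\big(s^{-1/2}D+s^{-3/2}\log^2s\big)\le-3J+O\Big(s^{-3/2}\big(\tfrac Rs+\log^2s\big)\Big).$$

Since $E$ is bounded, Grönwall's inequality shows that $R/s$ is bounded. It follows that $\int J\,ds<\infty$ and that $R/s+4E$ converges. Then $\int_s^{s+1}D\to0$, so $E\to0$ by (12). Hence $R/s$ has a limit $R_\infty$.

**Finitely many limits.** We use the quantitative Sard theorem for polynomials (Yomdin, 1983; see also Yomdin & Comte, 2004).

> There is a number $N_0$, depending only on the degree and the number of variables of a real polynomial $P$, with this property. The values that $P$ takes at the points of a ball of radius $\varrho$ where $|\nabla P|\le\eta$ are covered by $N_0$ intervals of length $\eta\varrho$.

Take finitely many runs, with arbitrary learning rates. Since $\int J\,ds<\infty$ for each, there is a common sequence $s\to\infty$ along which $sJ\to0$ for all of them. Along it, each run has $D=O(1/s)$, $|\beta|=O(s^{-1/2})$ and $g\to0$. Also, $\bar\psi=\psi/\sqrt s$ satisfies

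$$\bar\psi=2s\sum\beta_{ij}\nabla_{\bar\psi}\langle k_{ij},w(\bar\psi)\rangle+o(1).$$

Let $\mathcal A=S\cup\{(i,j):|\beta_{ij}|\ge s^{-2}\}$. Let $\iota_{ij}$ be $0$ on $S$ and $1$ elsewhere. By (9) and $p\to p^*$, we have $\log p_{ij}=-2s\iota_{ij}+O(\log s)$ on $\mathcal A$. Since $w(\bar\psi)=w/s$, the numbers

$$\langle k_{ij},w(\bar\psi)\rangle+2\iota_{ij},\qquad (i,j)\in\mathcal A,$$

agree within each sequence up to $O(s^{-1}\log s)$.

Let $\mathcal B$ be the space of arrays supported on $\mathcal A$ with zero row sums. For $B\in\mathcal B$, consider the polynomial of degree at most three

$$P(\bar\psi,B)=\tfrac12|\bar\psi|^2-s^{3/4}\sum_{\mathcal A}B_{ij}\big(\langle k_{ij},w(\bar\psi)\rangle+2\iota_{ij}\big).$$

It depends on the run only through $(S,\mathcal A)$. Let $B$ be the projection of $2s^{1/4}\beta$ onto $\mathcal B$. The distance from $\beta$ to $\mathcal B$ is $O(s^{-2})$. So the point $(\bar\psi,B)$ is bounded, and the estimates above give

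$$\nabla P=o(1),\qquad P=R_\infty/2+o(1).$$

By the quoted theorem, the number of distinct limits among our runs is at most $N_0$ times the number of pairs $(S,\mathcal A)$. This bound does not depend on the runs chosen, so $R_\infty$ takes finitely many values.

### D.5 Matching bounds

In this step, $c$ and $C$ depend only on the data and the architecture. This is possible because $S$ and $R_\infty$ range over finite sets. Put

$$z=\sigma^2\Lambda>0,\qquad N=s^{K-1}.$$

We have $|w'|\le C|\psi|^{K-1}|\psi'|$, and $|\psi|^2\le Cs$ when $K=2$. Therefore

$$|(\log z)'-2|\le C\sqrt{ND}. \tag{14}$$

We claim that whenever $D\le s^2$,

$$|E|\le Cz+O(s^2/\sigma),\qquad z\le C\sqrt{D/N}+O(\sigma^{-4}). \tag{15}$$

At such times $g=o(1)$, so $\lambda_i=\lambda_i^*+o(1)$. By (9), $|\beta_{ij}|$ and $\sigma^2a_{ij}$ are comparable on discarded tokens, up to $O(\sigma^{-4})$. The sum of $\beta$ over $S$ is minus its sum over the discarded tokens, so (10) gives the first bound. For $K=1$, the second follows from the independence of the key differences.

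For $K=2$, let sequence $i$ have a discarded token. Its attention is $O(g/\sigma)=o(1/\sigma)$, so two scores in that sequence differ by at least $s$. This difference is at most $C|\psi|\,|W_Q^\top x_{iT}|$, and hence $|W_Q^\top x_{iT}|\ge c\sqrt s$. Up to an exponentially small error,

$$W_K'=\sum_i\sum_{j\ge2}\beta_{ij}(x_{ij}-x_{i1})(W_Q^\top x_{iT})^\top .$$

By Assumption 2, the right side has norm at least $c\sqrt s\,|\beta_{ij}|$ for every discarded $(i,j)$. This proves (15).

**Upper bound.** At all large times, $D\ge cNE^2-o(1/N)$. This follows from (15) if $D\le s^2$, and from $E=O(1)$ otherwise. By (11), whenever $E>0$,

$$(NE)'\le3NE-c(NE)^2+o(1).$$

So eventually $NE\le C$, and (12) gives $N\int_s^{s+1}D\le C$.

This has two consequences. By (14), $z$ varies by at most a factor $C$ on each unit interval. Also, each unit interval contains a time with $ND\le C$, at which (15) gives $Nz\le C$. Hence $Nz\le C$ at all large times.

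**Lower bound.** Suppose that $Nz\le\eta$ at a large time $s$. Choose $s_1\in[s-1,s]$ with $ND\le C$. At $s_1$ we have $Nz\le C\eta$, so (15) gives $NE\le C\eta+o(1)$. Applying (12) at $s_1$ yields

$$N\int_s^{s+1}D\le C\eta+o(1).$$

By (14), $z(s+1)\ge e^{2-C\sqrt\eta-o(1)}z(s)$. Fix $\eta$ so small that this factor exceeds $e$.

Along integer times, $Nz$ thus grows by a factor $e$ at each step while it is at most $\eta$. It never falls by more than a factor $C$ in one step. So eventually $Nz\ge c$.

**Conclusion.** We have shown that $c\le s^{K-1}\sigma^2\Lambda\le C$. By Lemma 2 and D.1,

$$\sigma^2\sim\frac{|u|^2}{\gamma^2}\sim r\,\gamma^{-2-2/L}(\log1/\varepsilon)^{2/L},\qquad s\sim\frac1L\log\log\frac1\varepsilon .$$

Since $\gamma$ takes finitely many values, the stated bounds on $\Lambda$ follow. Finally, $|w|=O(s)$ by D.3 and D.4, and $\Lambda=O(\sigma^{-2})$ forces $|w|\ge cs$. ∎

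## E Proposition 1 Proof

**(i)** Here $d_h=d\ge nT$, so Assumption 1 holds almost everywhere. Independence of the tokens gives $|\nabla_v\mathcal L|\ge c(1-e^{-\mathcal L})$. To conclude that $\mathcal L\to0$, it suffices to show that $|\nabla_\theta\mathcal L|\ge c|\nabla_v\mathcal L|$ along the run. This is trivial for $L=1$. For $L=2$,

$$|\nabla_\theta\mathcal L|^2=|U_2|^2|\nabla_v\mathcal L|^2+|U_1\nabla_v\mathcal L|^2 .$$

The conserved matrix $U_1U_1^\top-U_2^\top U_2$ is invertible for almost every initialization. If it has a negative eigenvalue, then $|U_2|$ is bounded below. Otherwise it is positive definite, and the least singular value of the square matrix $U_1$ is bounded below.

**(ii)** Choose one token of $S$ in each support sequence. Every other sequence has a token with $\langle\hat v,\bar x_{ij}\rangle>1$, because $q_i\ge\Phi$ and none of its tokens lies in $S$. Choose that token.

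The vector $\hat v$ is feasible for the hard-margin problem on the chosen tokens. If it were optimal, it would lie in the span of a proper subset of $S$. This is impossible, since $S$ is independent and $p^*>0$ on $S$.

**(iii)** Let $\gamma_{\max}>0$ be the best margin over all choices of one token per sequence. Appendix C gives $|\theta|^2\sim L|v|^{2/L}$, so a run that fits has $\Gamma_\infty=\gamma L^{-L/2}$. Here $\gamma=1/|\hat v|$ takes finitely many values.

By Assumption 2, attention can be made arbitrarily close to an optimal choice of tokens. Taking aligned rank-one matrices $U_l$ with equal, large norms then makes $\Gamma(0)$ arbitrarily close to $\gamma_{\max}L^{-L/2}$. So on a nonempty open set of initializations, $\mathcal L(0)<\log 2$ and $L^{L/2}\Gamma(0)$ exceeds every possible value of $\gamma$ below $\gamma_{\max}$. Intersect this set with the open dense set on which Assumption 1 holds.

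Since $\Gamma$ is nondecreasing, these runs have $\gamma\ge\gamma_{\max}$. By (ii), each of their support sequences has exactly one token in $S$. ∎
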